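\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\noindent {\bf Convergence of the regularized Newton method with an Armijo line-search on smooth convex functions: the sharp dimension-independent exponent}\\
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract} We study Newton's method with the regularization $\mu\|\nabla f(x^k)\|^pI$ and the monotone Armijo line-search, for a convex function $f$ on $\R^n$ whose set of minimizers is nonempty and bounded. No nonsingularity, error bound or {\L}ojasiewicz inequality is assumed. If $f$ has H\"older smoothness of order $r>2$ and $0\le p\le (r-2)/(r-1)$, the iterates have finite length and converge to a minimizer. For each larger $p$ there is such a function, in a dimension depending on $p$ and $r$, on which they fail to converge. In particular, the exact dimension-independent threshold for Lipschitz Hessians is $p=1/2$. For $C^\infty$ functions, convergence holds for $0\le p<1$ and can fail in the plane for every $p\ge1$. The convergence theorem extends to inexact proximal Newton steps for objectives with an additional nondifferentiable convex term.

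\section{Introduction}
Newton-type methods for convex programming add a term $\alpha_kI$ to a possibly singular Hessian, and let $\alpha_k\to0$ to retain fast local convergence. Fukushima and Qi \cite{FQ} applied such a method to the Moreau--Yosida regularization of a nondifferentiable function. Zhang \cite{Z} considered more general $\phi$-regularizations and a generalized Armijo line-search. There, convergence of the entire sequence is derived from BD-regularity, which forces the solution to be unique. This leaves a basic question: how fast may $\alpha_k$ vanish if the entire sequence is to converge on every convex problem, however degenerate?

The standard rule ties $\alpha_k$ to the gradient $g_k=\nabla f(x^k)$:
\begin{equation}\label{newton}
d^k=-\big(\nabla^2f(x^k)+\mu\|g_k\|^pI\big)^{-1}g_k,\qquad x^{k+1}=x^k+\tau_kd^k .
\end{equation}
Here $\mu>0$, $p\ge0$ and $\sigma,\rho\in(0,1)$ are fixed, and $\tau_k$ is the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ with
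\begin{equation}\label{armijo}
f(x^k+\tau d^k)\le f(x^k)+\sigma\tau\ip{g_k}{d^k}.
\end{equation}
The exponent $p=1$ was used by Li, Fukushima, Qi and Yamashita \cite{LFQY} and by Polyak \cite{P}. Mishchenko \cite{M} and Doikov and Nesterov \cite{DN} obtained $O(1/k^2)$ bounds on function values with $p=1/2$, and further exponents appear in \cite{DMN}. To our knowledge, convergence of the iterates of \eqref{newton}--\eqref{armijo} has been proved only under additional hypotheses, such as nonsingularity, an error bound \cite{LFQY,YZS,MYZZ,LW}, or a {\L}ojasiewicz-type inequality used as in \cite{AMA}. Solodov and Svaiter \cite{SS} avoid these hypotheses by adding a projection step to the method. On the negative side, Bolte and Pauwels \cite{BP} constructed $C^k$ convex functions whose unregularized continuous Newton flow does not converge.

We determine the admissible exponents. For real $r>2$, write $r=j+\nu$ with $j$ an integer and $0<\nu\le1$. Let $\mathcal H^r$ be the class of $C^j$ functions whose $j$th derivative is locally $\nu$-H\"older. Thus $\mathcal H^3$ consists of the functions with locally Lipschitz Hessian.\\

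\noindent{\bf Main result.} {\it Fix $\mu>0$, $p\ge0$ and $\sigma,\rho\in(0,1)$, and consider convex functions with a nonempty bounded set of minimizers.

(a) Let $r>2$. Method \eqref{newton}--\eqref{armijo} converges in every finite dimension, for every such function in $\mathcal H^r$ and every starting point, if and only if
\[
p\le \frac{r-2}{r-1}.
\]

(b) Fix $n\ge2$. The method converges for every such function in $C^\infty(\R^n)$ and every starting point if and only if $p<1$.

In the affirmative cases, $\sum_k\|x^{k+1}-x^k\|<\infty$ and the limit is a minimizer.}\\

The counterexamples for (a) have a dimension that grows as $p$ approaches the threshold. We do not determine the threshold for finite $r$ in a fixed dimension.

The difficulty is that the matrices in \eqref{newton} can have unbounded condition numbers, so a step can be almost tangent to a level set. We measure the decrease against the gap between the objective and a $\phi$-regularization with kernel $\|z-x\|^r$. Adjoining this gap as an extra coordinate produces a sequence that crosses nested convex sets at a uniform angle.

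Several ingredients have antecedents. The length estimate builds on the mean-width argument of Manselli and Pucci \cite{MP}, developed for self-contracted curves in \cite{DDDL,DDD}; see also the inductive argument of \cite{ST}. Power kernels occur in Nesterov's high-order proximal methods \cite{N2}. Comparing derivatives of different orders by means of convexity is the idea behind \cite{N1,DMN}, where smoothness up to order four is used.

Section 2 gives the length estimate and the properties of the $\phi$-regularization. Section 3 states an algorithm that also allows a nondifferentiable term, and proves its convergence. Section 4 constructs the counterexamples and draws consequences for the algorithm of \cite{Z} and for superlinear convergence.

\section{A length estimate and a $\phi$-regularization}
We first bound the length of a sequence of approximate projections onto nested convex sets. Norms are Euclidean throughout.

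\begin{proposition}\label{geo}
For $n\ge1$ and $c\in(0,1]$ there is a constant $K(n,c)$ with the following property. Let $C_0\supset\dots\supset C_N$ be closed convex sets in $\R^n$, and let $x_k\in C_k$ satisfy
\begin{equation}\label{cross}
\dist(x_k,C_{k+1})\ge c\|x_{k+1}-x_k\|\qquad(0\le k<N).
\end{equation}
Then $\sum_{k<N}\|x_{k+1}-x_k\|\le K(n,c)\dist(x_0,C_N)$.
\end{proposition}
\noindent{\bf Proof.} If $x_k=x_{k+1}$, delete the pair $(x_k,C_k)$. We may thus assume that $N\ge1$ and all steps are nonzero. Intersecting with a large ball, we may also assume that the sets are compact. For $a\le b$ put
\begin{align*}
L(a,b)&=\sum_{a\le k<b}\|x_{k+1}-x_k\|,\\
U(a,b)&=\{v:\ \|v\|\le1,\ \ip{v}{y-x_b}\le L(a,b)\ \ \forall y\in C_b\}.
\end{align*}
The set $U(a,b)$ is convex and contains $0$. By the triangle inequality, $U(a',b')\subset U(a,b)$ when $[a',b']\subset[a,b]$. Moreover, $U(a,b)$ contains every unit vector $u$ for which there is $l\in[a,b]$ with $\ip{u}{x_l-y}\ge0$ for all $y\in C_b$.

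We construct $\varepsilon_i,c_i\in(0,1]$ for $0\le i\le n$, depending only on $n$ and $c$, with the following property. Call $[a,b]$ {\it $i$-flat} if $a=b$, or if $U(a,b)$ lies within distance $\varepsilon_i$ of an $i$-dimensional linear subspace. Then every $i$-flat interval satisfies
\begin{equation}\label{weak}
\max_{a\le l\le b}\dist(x_l,C_b)\ge c_iL(a,b).
\end{equation}
If $a<b$, then $U(a,b)$ contains a unit vector, by \eqref{cross} and separation. So $\varepsilon_0=1/2$ and $c_0=1$ work. Given the constants for $i-1$, set
\[
\gamma=\tfrac12\min\{c,c_{i-1}\},\qquad
\omega=\frac1{i!}\Big(\frac{\gamma\varepsilon_{i-1}}{32}\Big)^i,\qquad
\varepsilon=\varepsilon_i=\min\Big\{\frac{\varepsilon_{i-1}}2,\frac{\omega\gamma}{24}\Big\}.
\]
Let $[a,b]$, with $a<b$, be $i$-flat with subspace $E$, and let $\pi$ be the orthogonal projection onto $E$. Starting at $a$, repeatedly cut off the shortest interval that is not $(i-1)$-flat. Call these intervals blocks. They fill an interval $[a,b^*]$, and the remainder $[b^*,b]$ is $(i-1)$-flat.

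Consider a block $[a',b']$, and write $L=L(a',b')$ and $U=U(a',b')$. Either the $(i-1)$-flat interval $[a',b'-1]$ or the last step has length at least $L/2$. By the induction hypothesis or by \eqref{cross}, some $l\in[a',b']$ satisfies $\dist(x_l,C_{b'})\ge\gamma L$. Hence there is a unit vector $u\in U$ with $\ip{u}{x_l-y}\ge\gamma L$ on $C_{b'}$. Every $w\in U$ satisfies $\ip{w}{x_l-y}\ge-2L$ on $C_{b'}$. Therefore each $v'\in u/2+(\gamma/8)U$ satisfies
\begin{equation}\label{good}
\|v'\|\le1,\qquad \|v'-\pi v'\|\le\varepsilon,\qquad
\ip{v'}{x_l-y}\ge\gamma L/4\quad\forall y\in C_{b'}.
\end{equation}
Since the block is not $(i-1)$-flat, we can successively choose $i$ points of $\pi U$, each at distance at least $\varepsilon_{i-1}/2$ from the span of its predecessors. Thus $\pi U$ has $i$-dimensional volume at least $(\varepsilon_{i-1}/2)^i/i!$. Consequently $G=\pi(u/2+(\gamma/8)U)$ occupies at least the fraction $\omega$ of the unit ball of $E$.

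For $v$ in this ball and $a\le k\le b^*$, define
\[
h_k(v)=\max\big\{\ip vy-\varepsilon\|y-x_k\|:\ y\in\{x_k,\dots,x_{b^*}\}\cup C_{b^*}\big\}.
\]
For every $v$ we have $h_{a'}(v)-h_{b'}(v)\ge-\varepsilon L$ and $h_{a'}(v)\ge\ip v{x_l}-\varepsilon L$. For $v\in G$ and $y\in C_{b'}$, \eqref{good} gives
\[
\ip v{y-x_l}\le-\gamma L/4+\varepsilon\|y-x_{b'}\|+\varepsilon L .
\]
So $h_{a'}(v)-h_{b'}(v)\ge(\gamma/4-2\varepsilon)L$ on $G$. Average over the ball and sum over the blocks. This yields a vector $v$ with
\[
h_a(v)-h_{b^*}(v)\ge(\omega\gamma/4-2\varepsilon)L(a,b^*).
\]
Let $y$ attain $h_a(v)$. Testing $h_{b^*}(v)$ with the projection of $y$ onto $C_{b^*}$ shows that the left side is at most $2\dist(y,C_{b^*})+\varepsilon L(a,b^*)$. Hence
\[
\dist(y,C_b)\ge\dist(y,C_{b^*})\ge\omega\gamma L(a,b^*)/16 .
\]
If $b^*>a$, then $y\notin C_{b^*}$, so $y$ is one of the points $x_l$. One of $[a,b^*]$ and $[b^*,b]$ carries at least half the length. This proves \eqref{weak} with $c_i=\frac12\min\{\omega\gamma/16,c_{i-1}\}$.

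Every interval is $n$-flat, so \eqref{weak} always holds with $c_n$. Let $z$ be the projection of $x_0$ onto $C_N$, and let $d=\|x_0-z\|>0$. Start with $b_0=N$ and write $L_i=L(0,b_i)$. As long as $L_i\ge2d/c_n$, choose $b_{i+1}<b_i$ with $\dist(x_{b_{i+1}},C_{b_i})\ge c_nL_i$, and put $w_i=(x_{b_{i+1}}-z)/L_i$. Then
\[
\|w_i\|\le2,\qquad L_{i+1}\ge c_nL_i-d\ge c_nL_i/2 .
\]
For $i<i'$, the point $z+L_{i'}w_i$ lies on the segment $[z,x_{b_{i+1}}]\subset C_{b_{i'}}$. Hence $\|w_{i'}-w_i\|\ge c_n$. By comparison of volumes, the selection stops after at most $J=(1+4/c_n)^n$ choices. Therefore $L_0\le(2/c_n)^{J+1}d$. $\hfill\Box$\\

Now let $F:\R^n\to\R\cup\{+\infty\}$ be proper, closed and convex, with minimum value $F^*$ and nonempty solution set $S$.

\begin{definition}
For $r>2$ and $\kappa>0$, put $\phi(z,x)=\|z-x\|^r$ and
\[
F_\phi(x)=\min_{z\in\R^n}\{F(z)+\kappa\phi(z,x)\}.
\]
Denote the unique minimizer by $y(x)$. For $x\in\operatorname{dom}F$, the {\rm gap radius} $s(x)\ge0$ is defined by
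\[
\kappa s(x)^r=F(x)-F_\phi(x).
\]
\end{definition}

Unlike the kernels in \cite{Z}, this one is not strongly convex in $z$. It is used only in the analysis, and the algorithm never evaluates $F_\phi$.

\begin{lemma}\label{env}
The function $F_\phi$ is finite and convex, and $F^*\le F_\phi\le F$. For $x\in\operatorname{dom}F$ we have $\|y(x)-x\|\le s(x)$, and $F_\phi$ has a subgradient at $x$ of norm at most $r\kappa s(x)^{r-1}$. If $x\notin S$, then $s(x)>0$.
\end{lemma}
\noindent{\bf Proof.} The first assertion is standard for infimal convolutions. Write $y=y(x)$. Optimality gives
\[
\xi=r\kappa\|x-y\|^{r-2}(x-y)\in\partial F(y).
\]
Adding the subgradient inequalities for $F$ at $y$ and for $\kappa\|\cdot\|^r$ at $x-y$ shows that $\xi\in\partial F_\phi(x)$. Also $F(x)\ge F(y)+r\kappa\|x-y\|^r$, so $s(x)^r\ge(r-1)\|x-y\|^r$. Both bounds follow. If $s(x)=0$, then $y=x$ and $0\in\partial F(x)$. $\hfill\Box$

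\begin{proposition}\label{lift}
Let $\beta>0$ and $x^0,\dots,x^N\in\operatorname{dom}F$. Suppose that, for $k<N$, $x^k\notin S$ and
\begin{equation}\label{descent}
F(x^k)-F(x^{k+1})\ge\beta\kappa s(x^k)^{r-1}\|x^{k+1}-x^k\| .
\end{equation}
Then $\sum_{k<N}\|x^{k+1}-x^k\|\le C(\dist(x^0,S)+s(x^0))$, where $C$ depends only on $n,r,\beta$.
\end{proposition}
\noindent{\bf Proof.} Put $s_k=s(x^k)$, $X_k=(x^k,s_k)$ and $\Phi(x,s)=F_\phi(x)+\kappa|s|^r$. Then $\Phi$ is convex on $\R^{n+1}$ and $\Phi(X_k)=F(x^k)$. The sets $C_k=\{\Phi\le F(x^k)\}$ are nested and contain $S\times\{0\}$. Write
\[
e_k=\|x^{k+1}-x^k\|,\qquad D_k=\frac{F(x^k)-F(x^{k+1})}{\kappa s_k^{r-1}}\ge\beta e_k .
\]
By Lemma \ref{env}, $\Phi$ has a subgradient at $X_k$ of norm at most $2r\kappa s_k^{r-1}$. Hence $\dist(X_k,C_{k+1})\ge D_k/(2r)$.

To estimate the change in the last coordinate, we use
\[
\kappa(s_{k+1}^r-s_k^r)=F(x^{k+1})-F(x^k)+F_\phi(x^k)-F_\phi(x^{k+1}).
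\]
If $s_{k+1}\ge s_k$, the left side is at least $r\kappa s_k^{r-1}(s_{k+1}-s_k)$ and the right side is at most $r\kappa s_k^{r-1}e_k$. So $|s_{k+1}-s_k|\le e_k$. The same bound is obvious if $s_{k+1}<s_k\le e_k$. In the remaining case, $s_{k+1}<s_k$ and $e_k<s_k$. Testing $F_\phi(x^{k+1})$ with $y(x^k)$ then gives
\[
F_\phi(x^{k+1})-F_\phi(x^k)\le r\kappa(2s_k)^{r-1}e_k .
\]
Since $s_k^{r-1}(s_k-s_{k+1})\le s_k^r-s_{k+1}^r$, we obtain $|s_{k+1}-s_k|\le D_k+r2^{r-1}e_k$. In every case,
\[
\|X_{k+1}-X_k\|\le\Big(1+\frac{1+r2^{r-1}}\beta\Big)D_k .
\]
Thus Proposition \ref{geo} applies in $\R^{n+1}$, and $\dist(X_0,C_N)\le\dist(x^0,S)+s_0$. $\hfill\Box$

\section{The algorithm and convergence of the entire sequence}
We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}F(x)=f(x)+\psi(x),
\end{equation}
where $f:\R^n\to\R$ is convex and $\psi$ is proper, closed and convex. For a starting point $x^0\in\operatorname{dom}\psi$ we make the following assumption.\\

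\noindent{\bf (A)} {\it The solution set $S$ is nonempty, $f\in\mathcal H^r$ with $r=j+\nu>2$, and the $j$th derivative of $f$ is $\nu$-H\"older with a single constant $L$ on $\Omega=\{F\le F(x^0)\}$.}\\

If $S$ is nonempty and bounded, then $\Omega$ is compact and (A) holds for every $f\in\mathcal H^r$.\\

\noindent{\bf \underline{The algorithm:}}\\

\noindent{\it {\bf Step 0} Fix $\sigma,\rho\in(0,1)$, $\eta\in(0,1]$, $\Lambda\ge0$ and $c>0$. Set $k=0$.\\
{\bf Step 1} Stop if $x^k\in S$. Otherwise let $g_k=\nabla f(x^k)$. Choose $\alpha_k>0$, a symmetric matrix $V_k$ and a direction $d^k$ such that
\begin{gather}
0\preceq V_k\preceq\Lambda(\nabla^2f(x^k)+\alpha_kI),\qquad Q_k(d^k)\le\eta\min_dQ_k(d),\label{model}\\
\alpha_k\ge c\min\{1,\|d^k\|^{r-2}\},\label{reg}
\end{gather}
where
\[
Q_k(d)=\ip{g_k}d+\tfrac12\ip{(V_k+\alpha_kI)d}d+\psi(x^k+d)-\psi(x^k).
\]
{\bf Step 2} Put $\delta_k=-\ip{g_k}{d^k}+\psi(x^k)-\psi(x^k+d^k)$. Let $\tau_k$ be the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ with
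\[
F(x^k+\tau d^k)\le F(x^k)-\sigma\tau\delta_k .
\]
Set $x^{k+1}=x^k+\tau_kd^k$, increase $k$ by one, and go to Step 1.}\\

The relative accuracy test in \eqref{model} is that of \cite{LW19}. Step 1 can always be carried out, for example with $\alpha_k=c$, $V_k=0$ and the exact minimizer of $Q_k$. For $r\ge3$, condition \eqref{reg} also admits cubic regularization, $\alpha_k=c\|d^k\|$, with any $c>0$. Rule \eqref{newton} is treated in Corollary \ref{positive}.

Write $M_k=V_k+\alpha_kI$ and $\theta_k=-\min Q_k$.

\begin{proposition}\label{feasible}
If $x^k\notin S$, then $\theta_k>0$,
\begin{equation}\label{pred}
\delta_k\ge\eta\theta_k+\tfrac12\alpha_k\|d^k\|^2,
\end{equation}
and the line-search terminates.
\end{proposition}
\noindent{\bf Proof.} For $x^*\in S$ and $t\in[0,1]$, evaluate $Q_k$ at $t(x^*-x^k)$. Convexity gives
\begin{equation}\label{theta}
\theta_k\ge t(F(x^k)-F^*)-\tfrac12t^2\|M_k\|\,\|x^*-x^k\|^2 ,
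\end{equation}
so $\theta_k>0$. The identity $\delta_k=-Q_k(d^k)+\frac12\ip{M_kd^k}{d^k}$ gives \eqref{pred}. For $\tau\in[0,1]$, convexity of $\psi$ yields
\begin{equation}\label{trial}
F(x^k+\tau d^k)\le F(x^k)-\tau\delta_k+\big[f(x^k+\tau d^k)-f(x^k)-\tau\ip{g_k}{d^k}\big].
\end{equation}
The bracket is $O(\tau^2)$, so all small $\tau$ pass the test. $\hfill\Box$\\

Assume $x^0\notin S$, and use the $\phi$-regularization with
\[
\kappa=\max\{L,\ F(x^0)-F^*\}.
\]
Then $s(x)\le1$ on $\Omega$. The next lemma compares the Newton model with the regularization gap. It is the only place where the order $r$ of smoothness is used.

\begin{lemma}\label{key}
Under {\rm(A)} there is $\beta_0>0$, depending only on $r,\Lambda,\eta,c,\kappa$, such that
\[
\delta_k\ge\beta_0\kappa s(x^k)^{r-1}\|d^k\|\qquad\text{whenever }x^k\notin S .
\]
\end{lemma}
\noindent{\bf Proof.} Drop the index $k$, and put $s=s(x)$, $W=\kappa s^r$ and $u=y(x)-x$. Then $\|u\|\le s$, and the segment $[x,x+u]$ lies in $\Omega$. By convexity,
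\[
B(t)=f(x+tu)-f(x)-t\ip gu
\]
satisfies $0\le B(t)\le B(1)$ on $[0,1]$. Its Taylor polynomial $T$ of degree $j$ at $0$ differs from it by at most $L\|u\|^r$ there. All norms on the polynomials of degree at most $j$ are equivalent. So there is $K_r\ge1$, depending only on $r$, with
\[
\ip{\nabla^2f(x)u}u=T''(0)\le K_r\max_{[0,1]}|T|\le K_r\big(B(1)+\kappa\|u\|^r\big).
\]
By the definition of $W$,
\[
a:=-\ip gu+\psi(x)-\psi(x+u)=W+B(1)+\kappa\|u\|^r\ge W .
\]
With $K=(\Lambda+1)K_r$, condition \eqref{model} therefore gives $\ip{Mu}u\le K(a+\alpha s^2)$. For $t\in[0,1]$,
\[
\theta\ge-Q(tu)\ge ta-\tfrac12t^2K(a+\alpha s^2).
\]
Taking $t=a/(K(a+\alpha s^2))$, we obtain
\begin{equation}\label{gap}
\theta\ge\frac{a^2}{2K(a+\alpha s^2)}\ge\frac{W^2}{2K(W+\alpha s^2)} .
\end{equation}

We now apply \eqref{pred} in three cases. If $\alpha s^2\ge W$, then \eqref{gap} gives
\[
\delta\ge\sqrt{2\eta\theta\alpha}\,\|d\|\ge\sqrt{\frac{\eta}{2K}}\,\frac Ws\|d\| .
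\]
If $\alpha s^2<W$ and $\|d\|\le s$, it gives
\[
\delta\ge\frac{\eta W}{4K}\ge\frac\eta{4K}\,\frac Ws\|d\| .
\]
Finally, if $\|d\|>s$, then \eqref{reg} and $s\le1$ imply $\alpha\ge cs^{r-2}$, so $\delta\ge\frac c2s^{r-1}\|d\|$. Since $W/s=\kappa s^{r-1}$, we may take $\beta_0=\min\{\eta/(4K),c/(2\kappa)\}$. $\hfill\Box$

\begin{theorem}\label{conv}
Under {\rm(A)}, the sequence generated by the algorithm satisfies
\[
\sum_k\|x^{k+1}-x^k\|\le C\big(\dist(x^0,S)+1\big),
\]
where $C$ depends only on $n,r,\sigma,\Lambda,\eta,c,\kappa$. In particular, the algorithm stops at a solution or the entire sequence converges. In the latter case, if $\{\alpha_k\}$ is bounded, then $F(x^k)\to F^*$ and the limit solves \eqref{problem}.
\end{theorem}
\noindent{\bf Proof.} Step 2 and Lemma \ref{key} give \eqref{descent} with $\beta=\sigma\beta_0$. The length bound follows from Proposition \ref{lift}.

Let $x^k\to\bar x$ and let $\{\alpha_k\}$ be bounded. Then $\{M_k\}$ is bounded. Suppose that the decreasing sequence $F(x^k)$ has a limit larger than $F^*$. By \eqref{theta}, $\theta_k\ge\bar\theta>0$ for all $k$. Since $\sum_k\tau_k\delta_k<\infty$, it follows that $\tau_k\to0$.

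For large $k$, the trial step $\tau_k/\rho$ was therefore rejected. These trial points tend to $\bar x$, near which $\nabla f$ has a Lipschitz constant $L_1$. By \eqref{trial},
\[
(1-\sigma)\frac{\delta_k}{\|d^k\|}\le\frac{L_1}{2\rho}\|x^{k+1}-x^k\|\longrightarrow0 .
\]
On the other hand, \eqref{pred} and \eqref{reg} give $\delta_k/\|d^k\|\ge\eta\bar\theta$ when $\|d^k\|\le1$, and $\delta_k/\|d^k\|\ge c/2$ otherwise. This is a contradiction. Thus $F(x^k)\to F^*$, and $\bar x\in S$ by lower semicontinuity. $\hfill\Box$

\begin{corollary}\label{positive}
Let $\psi=0$. Suppose that {\rm(A)} holds and $0\le p\le(r-2)/(r-1)$, or that $f\in C^\infty$, $S$ is nonempty and bounded, and $0\le p<1$. Then the iterates of \eqref{newton}--\eqref{armijo} have finite length and converge to a minimizer.
\end{corollary}
\noindent{\bf Proof.} The second case reduces to the first by taking $r$ large. Condition \eqref{model} holds with $\Lambda=\eta=1$. From $\alpha_k=\mu\|g_k\|^p$ and $\|g_k\|\ge\alpha_k\|d^k\|$ we get
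\[
\alpha_k\ge\mu^{1/(1-p)}\|d^k\|^{p/(1-p)} .
\]
Since $0\le p/(1-p)\le r-2$, this implies \eqref{reg}. By Theorem \ref{conv} the sequence converges. Hence $\{\alpha_k\}$ is bounded, and the limit is optimal. $\hfill\Box$

\section{Sharpness of the exponent}
This section proves the converse statements in the main result.

\begin{theorem}\label{div}
Let $\mu>0$ and $\sigma\in(0,1)$. Assume one of the following:\\
(i) $r>2$, $0<p<1$, and $m$ is a positive integer with
\[
(m+1)(r-1)(1-p)<m;
\]
(ii) $p\ge1$ and $m=1$.\\
Then there are a coercive convex function $f$ on $\R^{2m}$ with bounded Hessian, and a starting point, such that \eqref{newton}--\eqref{armijo} always takes $\tau_k=1$ and its accumulation points form a segment of length one. In case (i), $f\in\mathcal H^r$ with a global H\"older constant. In case (ii), $f\in C^\infty$.
\end{theorem}

For $0<p<1$, an integer $m$ as in (i) exists exactly when $p>(r-2)/(r-1)$. The planar example in (ii) extends to every $n\ge2$ by adding the squares of the other coordinates. So Theorem \ref{div} and Corollary \ref{positive} together prove the main result.

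We prescribe the iterates and then build the function in stages. The iterates of one stage lie on a helix with $m$ scales. Each is a vertex of their convex hull with a normal cone wide enough to let us adjust its Hessian independently of the others.

Write points of $\R^{2m}$ as $x=(t,z,v)\in\R\times\R\times\mathbb C^{m-1}$, with the real inner product, and let $e_t,e_z$ be the first two coordinate vectors. Given $\zeta\in(0,1]$, $v^0\in\mathbb C^{m-1}$ and an integer $B\ge2$, define for $t\in[0,1]$
\begin{align*}
X(t)&=\Big(t,\ \zeta\big(1-\tfrac{t+t^2}4\big),\ v^0+\big(B^{-l}(e^{\mathrm iB^lt}-1)\big)_{l=1}^{m-1}\Big),\\
\mathbf n(t)&=\Big(\tfrac{\zeta(1+2t)}4,\ 1,\ \big(e^{\mathrm iB^lt}\big)_{l=1}^{m-1}\Big).
\end{align*}
Put $N=B^m$, $x_k=X(k/N)$, $\mathbf n_k=\mathbf n(k/N)$ and $d_k=x_{k+1}-x_k$. Let $z_k$ be the second coordinate of $x_k$, so that $z_0=\zeta$ and $z_N=\zeta/2$. Finally, set
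\[
\Gamma=\frac{4\sqrt{m+1}}\zeta,\qquad h=\frac\zeta{4N},\qquad \ell=\frac1{\Gamma B},
\]
and let $D=\{x_N-ae_t-a'e_z:\ a,a'\ge0\}$.

\begin{lemma}\label{helix}
For $0\le k<N$ we have $z_k-z_{k+1}\ge h$, $\|d_k\|\le\Gamma h$ and $\|\mathbf n_k\|\le\Gamma/4$. Every $x\in D\cup\{x_{k'}:0\le k'\le N,\ k'\ne k\}$ satisfies
\begin{equation}\label{vertex}
\|x-x_k\|\ge h,\qquad\ip{\mathbf n_k}{x_k-x}\ge\ell\|x-x_k\| .
\end{equation}
\end{lemma}
\noindent{\bf Proof.} Both $\|X'(t)\|$ and $\|\mathbf n(t)\|$ are at most $\sqrt{m+1}$, and the second coordinate of $X$ has derivative at most $-\zeta/4$. This proves everything except the last inequality.

For $\Delta=|t-t'|\in[B^{-m},1]$, direct calculation gives
\[
\ip{\mathbf n(t)}{X(t)-X(t')}=\frac{\zeta\Delta^2}4+\sum_{l=1}^{m-1}B^{-l}\big(1-\cos(B^l\Delta)\big).
\]
All terms are nonnegative. Choose $l\in\{0,\dots,m-1\}$ with $B^{-l-1}\le\Delta\le B^{-l}$. Keep the first term if $l=0$, and the $l$th summand otherwise. As $1-\cos u\ge u^2/4$ for $|u|\le1$, the retained term is at least
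\[
\frac{\zeta\Delta}{4B}=\ell\sqrt{m+1}\,\Delta\ge\ell\|X(t)-X(t')\| .
\]
This treats the points $x_{k'}$. The first two coordinates of $\mathbf n_k$ are at least $\ell$, so the inequality extends from $x_N$ to $D$ by the triangle inequality. $\hfill\Box$\\

For $r=j+\nu>2$, let $\|u\|_r$ be the sum of the supremum norms of the derivatives of $u$ of orders $1,\dots,j$ and the $\nu$-H\"older seminorm of its $j$th derivative, all taken on $\R^{2m}$.

\begin{lemma}\label{stage}
Assume (i), or assume (ii) and let $r>2$ be arbitrary. Given $\zeta$, $v^0$ and $\varepsilon>0$, there are an integer $B\ge\max\{2,1/\varepsilon\}$, numbers $w,\varepsilon'>0$, and nonnegative convex $C^\infty$ functions $u_b$ with the following properties.\\
(a) The parameter $b$ ranges over a compact set, and $b\mapsto u_b$ is continuous into $C^2_{\rm loc}$.\\
(b) $\|u_b\|_r\le\varepsilon$, and $u_b$ vanishes within distance $w$ of $D$.\\
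(c) Let $R$ be convex and $C^2$, with $\|\nabla R\|\le\varepsilon'$ and $\|\nabla^2R\|\le\varepsilon'$ everywhere. Then $f=u_b+R$ has nonzero gradient at $x_0,\dots,x_{N-1}$ for every $b$. For some $b$ it satisfies, for all $k<N$,
\begin{equation}\label{exact}
\begin{split}
&\big(\nabla^2f(x_k)+\mu\|\nabla f(x_k)\|^pI\big)d_k=-\nabla f(x_k),\\
&f(x_{k+1})\le f(x_k)+\sigma\ip{\nabla f(x_k)}{d_k}.
\end{split}
\end{equation}
\end{lemma}
\noindent{\bf Proof.} Fix a radial $C^\infty$ probability density $\varrho$ supported in the unit ball, and let $\varrho_w$ be its rescaling to radius $w$. For a vector $b\ne0$, the convolution of $|\ip b\cdot|$ with $\varrho_w$ has, at the origin, a value in $[0,w\|b\|]$, zero gradient, and Hessian $c_0bb^T/(w\|b\|)$. Here $c_0>0$ is twice the value at $0$ of a one-dimensional marginal density of $\varrho$. For $b=0$ the Hessian is understood to be zero.

Put
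\[
\chi=\frac{1-\sigma}2,\qquad\beta=\frac\chi{\Gamma^2},\qquad
w=\ell h\min\Big\{\frac1{4\Gamma},\frac{\beta c_0}{16}\Big\}.
\]
For $b=(b_0,\dots,b_{N-1})$ with $\|b_k\|\le\ell/2$, define
\begin{align*}
a_k(x)&=\ell h/4+\ip{\mathbf n_k}{x-x_k}+|\ip{b_k}{x-x_k}|,\\
P_b(x)&=\max\{0,z-z_N-2w\}+\beta\max\{0,a_0(x),\dots,a_{N-1}(x)\},\\
u_b&=A\,(P_b*\varrho_w),
\end{align*}
with $A>0$ to be chosen. These functions are nonnegative, convex and smooth, and (a) holds.

We have $a_k(x_k)=\ell h/4$. By \eqref{vertex}, $a_k\le-\ell h/4$ on $D$ and at every other $x_{k'}$. Each $a_k$ is $(\Gamma/2)$-Lipschitz, so it changes by at most $\ell h/4$ over a distance $2w$. Thus $P_b$ vanishes within $2w$ of $D$, and $u_b$ vanishes within $w$ of $D$. Within $w$ of $x_k$, for $k<N$, we have $P_b=z-z_N-2w+\beta a_k$. Therefore
\begin{equation}\label{jet}
\nabla u_b(x_k)=A(e_z+\beta\mathbf n_k),\qquad
\nabla^2u_b(x_k)=\frac{A\beta c_0}{w\|b_k\|}\,b_kb_k^T\qquad(k<N),
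\end{equation}
and
\begin{equation}\label{values}
|u_b(x_k)-A(z_k-z_N)|\le A\ell h\qquad(k\le N).
\end{equation}

Since $P_b$ is $2$-Lipschitz, the derivative of $u_b$ of order $i\ge1$ is bounded by $C_iAw^{1-i}$. Interpolating between orders $j$ and $j+1$ gives $\|u_b\|_r\le CAw^{1-r}$, where $C$ depends only on $r$ and $\varrho$. We choose $B\ge\max\{2,1/\varepsilon\}$ and $A$ so that
\begin{equation}\label{sizes}
4\ell\le\chi,\qquad\mu(2A)^p\,\Gamma h\le\frac{\chi A}{4\Gamma},\qquad CAw^{1-r}\le\varepsilon .
\end{equation}
In case (i), determine $A$ by equality in the middle condition. Up to factors independent of $B$, we then have $A=B^{-m/(1-p)}$ and $w=B^{-(m+1)}$. Hence $Aw^{1-r}$ is a constant multiple of
\[
B^{(m+1)(r-1)-m/(1-p)},
\]
which tends to zero. So \eqref{sizes} holds for large $B$. In case (ii), take $B$ so large that the first two conditions hold for all $A\le1$, and then take $A$ small. This proves (b).

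Set $\varepsilon'=\chi A/(4\Gamma^2)$, and let $R$ be as in (c). By \eqref{jet}, the vectors
\[
g_k=\nabla f(x_k),\qquad y_k=g_k+\big(\nabla^2R(x_k)+\mu\|g_k\|^pI\big)d_k
\]
do not depend on $b$. We have $\|g_k-Ae_z\|\le\chi A/(2\Gamma)$, so $0<\|g_k\|\le2A$. By \eqref{sizes}, it follows that $\|y_k-Ae_z\|\le\chi A/\Gamma$. Since $\|d_k\|\le\Gamma(z_k-z_{k+1})$, both $-\ip{g_k}{d_k}$ and $-\ip{y_k}{d_k}$ lie between $(1-\chi)A(z_k-z_{k+1})$ and $(1+\chi)A(z_k-z_{k+1})$. Consequently
\[
H_k=\frac{y_ky_k^T}{-\ip{y_k}{d_k}}
\]
is positive semidefinite and satisfies
\[
H_kd_k=-y_k,\qquad\|H_k\|\le\frac{8A}h\le\frac{A\beta c_0\ell}{2w}.
\]
By \eqref{jet}, there is a multiple $b_k$ of $y_k$ with $\|b_k\|\le\ell/2$ and $\nabla^2u_b(x_k)=H_k$. This gives the equation in \eqref{exact}. Finally, \eqref{values} and \eqref{sizes} give
\begin{align*}
f(x_k)-f(x_{k+1})&\ge A(z_k-z_{k+1})-2A\ell h-\varepsilon'\Gamma h\\
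&\ge(1-\chi)A(z_k-z_{k+1})\ge-\sigma\ip{g_k}{d_k},
\end{align*}
because $1-\chi\ge\sigma(1+\chi)$. $\hfill\Box$\\

\noindent{\bf Proof of Theorem \ref{div}.} Apply Lemma \ref{stage} in stages $q=0,1,\dots$, with $\zeta=2^{-q}$. Start at $(0,1,0)$, and begin each later stage at the endpoint of the preceding one. In odd stages use the mirror image under $t\mapsto1-t$. In case (ii), use $r=q+3$ in stage $q$. Take $\varepsilon_0=1$ and
\[
\varepsilon_{q+1}=\min\Big\{\frac{\varepsilon_q}2,\ \frac{\varepsilon'_q}2,\ \frac{w_q}{8\sqrt m}\Big\}.
\]
This fixes all the points, independently of the parameters $b$.

During stage $q$, the coordinate $v$ stays within $2\sqrt m/B_q\le2\sqrt m\,\varepsilon_q$ of its initial value. Hence $v$ converges to some $v^\infty$. Meanwhile $z\to0$, and $t$ runs back and forth through grids in $[0,1]$ whose mesh tends to zero. The accumulation points therefore form the segment
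\[
\Sigma=[0,1]\times\{0\}\times\{v^\infty\}.
\]

All points of the stages after $q$, and all points of $\Sigma$, lie within $w_q/2$ of $D_q$. So the function of stage $q$ vanishes near them. In the other direction, any sum of functions from distinct stages after $q$ has gradient and Hessian bounded by $2\varepsilon_{q+1}\le\varepsilon'_q$.

For each $Q$ we can therefore choose the parameters in the order $Q,Q-1,\dots,0$, applying Lemma \ref{stage}(c) with $R$ equal to the sum of the functions already chosen. The sum of these $Q+1$ functions satisfies \eqref{exact} in all stages up to $Q$. Pass to a diagonal subsequence of $Q\to\infty$ along which the parameter of every stage converges, and let $f$ be the sum of the limiting stage functions.

The function of stage $q$ vanishes on $\Sigma$, and its gradient and Hessian are bounded by $2^{-q}$. So the series converges in $C^2_{\rm loc}$, uniformly in the parameters, and \eqref{exact} passes to the limit. The gradients at the prescribed points are nonzero by Lemma \ref{stage}(c), so the matrices in \eqref{exact} are invertible. Thus the prescribed points are exactly the iterates of \eqref{newton}--\eqref{armijo}, with unit steps.

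The bounds in Lemma \ref{stage}(b) give the stated smoothness and a bounded Hessian. To make $f$ coercive, add a mollification of $\max\{0,\|x\|-R_0\}$, with $R_0$ so large that it vanishes near all the iterates. $\hfill\Box$\\

The same examples show that BD-regularity cannot simply be dropped from the theorem on convergence of the entire sequence in \cite{Z} once $\alpha_k$ is allowed to vanish.

\begin{corollary}
For any $p>0$, $\mu>0$ and line-search constant $\delta\in(0,1)$, there are a dimension $n$, a number $\lambda>0$ and a finite convex function on $\R^n$ with a nonempty bounded solution set, with the following property. Run the algorithm of \cite{Z} with kernel $\|z-x\|^2/(2\lambda)$, exact proximal points and initial trial step one. Let $V_k$ and $g_k$ be the Hessian and gradient of the regularization at $x^k$, and let $\alpha_k=\mu\|g_k\|^p$. Then, from a suitable starting point, the iterates are bounded and do not converge.
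\end{corollary}
\noindent{\bf Proof.} Take $f$ from Theorem \ref{div} with $\sigma=\delta$, choosing $r$ close to $2$ if $p<1$. Let $\nabla f$ be $L_1$-Lipschitz, and let $\lambda<1/L_1$. If $f^*$ denotes the convex conjugate of $f$, then $f^*-\frac\lambda2\|\cdot\|^2$ is closed and strongly convex. Its conjugate is a finite convex function whose Moreau--Yosida regularization is $f$, and which has the same minimizers. The line-search of \cite{Z} has a decrease constant at most $\delta$, a reference value at least the current value, and a positive tolerance. It therefore accepts every unit step that satisfies \eqref{armijo}. $\hfill\Box$\\

We close by combining the threshold with the standard local analysis.

\begin{corollary}
Let $\psi=0$, let {\rm(A)} hold with $r\ge3$, and let $\sigma<1/2$ and $0<p\le(r-2)/(r-1)$. Then \eqref{newton}--\eqref{armijo} converges to a minimizer $\bar x$. If the sequence is infinite and $\nabla^2f(\bar x)$ is positive definite, its Q-order is exactly $1+p$.
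\end{corollary}
\noindent{\bf Proof.} Convergence is Corollary \ref{positive}. Since $\ip{\nabla^2f(x^k)d^k}{d^k}\le-\ip{g_k}{d^k}$, Taylor's formula gives
\[
f(x^k+d^k)-f(x^k)\le\tfrac12\ip{g_k}{d^k}+O(\|d^k\|^3).
\]
Positive definiteness implies that $d^k\to0$ and that $-\ip{g_k}{d^k}/\|d^k\|^2$ stays away from zero. So unit steps are eventually accepted, and then
\[
x^{k+1}-\bar x=\alpha_kM_k^{-1}(x^k-\bar x)+O(\|x^k-\bar x\|^2).
\]
The norm of the first term lies between two positive multiples of $\|x^k-\bar x\|^{1+p}$, and $p<1$. $\hfill\Box$\\

Thus, within the family \eqref{newton}--\eqref{armijo}, the best local order compatible with convergence of the entire sequence in all dimensions is $3/2$ for Lipschitz Hessians. For $C^\infty$ functions every order between one and two is compatible with it, but order two is not.

\end{document}
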